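# Fixed Points of the MESH Memory Scaffold by a Symmetry Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

The content-addressable memory MESH rests on a scaffold theorem: with enough hidden neurons, every $k$-hot label is a fixed point, and the number needed for a given recovery error is asymptotically $ck$. The original derivation removes the sign nonlinearity and approximates a product of random matrices. We give a short proof for the nonlinear network itself. By symmetry, each hidden neuron casts a vote whose mean equals its second moment. This identity and one Gaussian expectation give the fixed points. The central limit theorem then gives $c=\pi[\Phi^{-1}(1-\delta)]^2$, where $\delta$ is the permitted error of one active–inactive comparison, the error that the original derivation computes. A counting argument shows that the linear law is false if exact recovery is required instead.

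## 1. Introduction

A content-addressable memory retrieves a stored pattern from a damaged copy. The Hopfield network (Hopfield, 1982) does this well up to a critical load and then fails abruptly. Sharma, Chandra and Fiete (2022), hereafter SCF, avoid this failure with MESH, which attaches patterns to the fixed points of a separate network called the scaffold.

Their Theorem 4.1 supplies these fixed points. It makes two assertions: above a critical number of hidden neurons, all $\binom{N_L}{k}$ labels are fixed; and for $N_L\gg k\gg1$ the critical number approaches $ck$, with $c$ determined by the permitted recovery error. The difficulty is that every return weight is a sum of $\binom{N_L}{k}$ dependent terms.

We avoid computing these weights. A Hebbian weight is an average over labels, and all labels are equivalent, so the cue can be treated as a random term of that same average. The weight then *is* the bias of the signal it multiplies.

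Section 2 reviews earlier analyses, and Section 3 states the theorem. Section 4 gives the two lemmas behind it. Sections 5 and 6 treat heteroassociation and noisy cues. Proofs are in the Appendix.

## 2. Existing Analyses Simplify the Network

SCF (Appendix D.1) describe their argument as heuristic. They delete the sign function, which reduces the update to a product of two Gram matrices. They then treat its entries as independent normal variables and propagate means and variances. Vector-HaSH (Chandra et al., 2025) develops the architecture with a different, modular label code.

Shafiei Kafraj, Krotov and Latham (2026) obtain exponentially many fixed points in a related bipartite network. Its weights are symmetric and its wide layer is linear, so the analysis again concerns a Gram matrix.

The closest rigorous work is in one-bit compressed sensing. Mazumdar and Sangwan (2025) recover a sparse binary vector $l$ from $\operatorname{sgn}(Wl)$ by applying $W^T$ and keeping the top $k$ coordinates. Their return weights are thus the transposed forward weights rather than Hebbian ones. We use the same union bound over pairs of coordinates. We also use the standard correlation between a Gaussian and a sign that underlies their estimator (Servedio, 1999; Plan and Vershynin, 2013).

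Equality of a first and a second moment is familiar as the Nishimori identity (Nishimori, 2001), and as a consequence of channel symmetry in coding theory (Richardson and Urbanke, 2008). Our contribution is to observe that the Hebbian scaffold has this structure. We know of no earlier proof of the scaffold theorem for the unsimplified network.

## 3. The Scaffold Theorem Holds for the Nonlinear Network

Write $n=N_L$ and $m=N_H$ for the sizes of the label and hidden layers. Let $1\le k<n$ and $C=\binom nk$. A label is a $k$-subset $S\subset\{1,\dots,n\}$, with indicator vector $l^S$. The rows $w^1,w^2,\dots$ of $W_{HL}$ are independent standard Gaussian vectors in $\mathbb R^n$, and increasing $m$ appends rows. As in SCF,

$$
h^S=\operatorname{sgn}(W_{HL}l^S),\qquad W_{LH}=\frac1C\sum_{S}l^S(h^S)^T .
$$

One update sends $S$ to the set $\widehat S$ of the $k$ largest coordinates of $W_{LH}h^S$, with ties broken by any fixed rule on score vectors. The label is a fixed point if $\widehat S=S$.

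For $i\in S$ and $j\notin S$, define the **comparison error**

$$
p_m=\mathbb P\big[(W_{LH}h^S)_i\le (W_{LH}h^S)_j\big].
$$

By symmetry it does not depend on $S,i,j$. This is the error from which SCF derive their critical number: their Appendix D.1 subtracts one inactive coordinate from one active coordinate and inverts the probability that the difference is positive. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.1.**

**(a)** *For all $m$, we have $p_m\le e^{-m/(2\pi k)}$. For $0<\delta<1$, with probability at least $1-\delta$, all $C$ labels are fixed points simultaneously for every*

$$
m>\big\lceil 2\pi k\log(2\pi k^2nC/\delta)\big\rceil .
$$

*In particular, there is almost surely a finite number of hidden neurons above which all labels are fixed.*

**(b)** *Fix $0<\delta<1/2$ and let $N_H^{crit}=\max\{m\ge0:p_m>\delta\}$. As $k\to\infty$ and $k/n\to0$,*

$$
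N_H^{crit}/k\longrightarrow c=\pi\,[\Phi^{-1}(1-\delta)]^2 .
$$

The linearized calculation of SCF gives $2$ in place of $\pi$. The sign nonlinearity therefore costs a factor $\pi/2$ in hidden neurons.

SCF use one symbol for the thresholds in (a) and (b). The two must be distinguished, for the following reason.

**Proposition 3.2.** *For any weights and any integer $1\le t\le k$, the fraction of labels with $|S\cap\widehat S|\ge t$ is at most $2^{m+k}(k/n)^t$.*

If $m=O(k)$ and $n/k\to\infty$, only a vanishing fraction of labels can thus be fixed, or even keep a fixed positive proportion of their active units. Read as saying that $ck$ neurons fix every label exactly, the original statement is false.

In simulations, SCF also use the Hamming error per label neuron. This is always at most $2k/n$, so it defines no threshold in the limit of (b). However, linearly many hidden neurons suffice for it at every $n$ and $k$.

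**Corollary 3.3.** *If $m\ge4\pi k\log(1/\delta)$, then $\mathbb E|S\triangle\widehat S|/n\le\delta$.*

## 4. Hidden Neurons Vote with Weight Equal to Their Bias

Fix $i\in S$ and $j\notin S$, and let $\mathcal T$ be the set of labels containing exactly one of $i,j$. For a standard Gaussian row $w$, put $w(T)=\sum_{u\in T}w_u$ and

$$
Y_T=(l^T_i-l^T_j)\operatorname{sgn}w(T)\quad(T\in\mathcal T),\qquad
D=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}Y_T,\qquad X=DY_S .
$$

Each $Y_T$ is $\pm1$ almost surely. Labels outside $\mathcal T$ contribute equally to rows $i$ and $j$ of $W_{LH}$, so these rows differ in column $a$ by $(|\mathcal T|/C)\,D(w^a)$. Also $h^S_a=Y_S(w^a)$. Hence

$$
p_m=\mathbb P[X_1+\dots+X_m\le0], \tag{1}
$$

where the votes $X_a=X(w^a)$ are independent copies of $X$. Write $\mu=\mathbb ED^2$.

**Lemma 4.1.** *The vote $X$ has the law of $DY$, where, given $w$, the variable $Y$ is a random sign with mean $D$. Consequently,*

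$$
\mathbb EX=\mathbb EX^2=\mu,\qquad \mathbb Ee^{-X}\le1-\mu/2 .
$$

Only the number $\mu$ remains to be estimated. To do so, we compare $D$ with the standard normal variable $G=(w_i-w_j)/\sqrt2$.

**Lemma 4.2.** *We have*

$$
\mathbb E\big(\sqrt{\pi k}\,D-G\big)^2=\pi k\mu-1, \tag{2}
$$

*so $\mu\ge1/(\pi k)$. Both sides of (2) tend to zero as $k\to\infty$ and $k/n\to0$.*

Part (a) of the theorem uses only the inequality. Part (b) also uses the limit.

## 5. Heteroassociation onto the Scaffold

For completeness, we record how the scaffold yields the memory continuum. This is the projection argument of SCF's Theorems 5.2 and 5.3, written as a trace.

Let the columns of $H$ be $P$ scaffold states. Let $F$ be an $N_F\times P$ matrix of independent uniform signs, independent of $H$. From correctly recovered hidden states, the pseudoinverse readout before thresholding is $F\Pi$, where $\Pi=H^+H$ is an orthogonal projection. Since $\mathbb EF^TF=N_FI$, its mean overlap with $F$ is

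$$
\frac{\mathbb E_F\operatorname{tr}(F^TF\Pi)}{N_FP}=\frac{\operatorname{rank}H}{P}.
$$

If $H$ has full rank, recall is exact for $P\le m$, and the mean overlap is $m/P$ for $P>m$. SCF check full rank numerically. We do not prove it, and Theorem 3.1 does not use it.

## 6. Noisy Cues

SCF use Gaussian noise in their derivation and bit flips in their simulations. Both affect only the constant.

**Corollary 6.1.** *Flip each coordinate of the cue $h^S$ with probability $q<1/2$, then add $\mathcal N(0,\epsilon^2)$ noise, all independently. Put $\gamma=(1-2q)^2/(1+\epsilon^2)$. The comparison error is then at most $e^{-\gamma m/(4\pi k)}$. For fixed $q$ and $\epsilon$, Theorem 3.1(b) holds with $c/\gamma$ in place of $c$.*

## 7. Discussion

The proof replaces the analysis of a random matrix by that of one bounded scalar. It also makes precise SCF's suggestion that interference from other labels helps recall: averaged over labels, a neuron's vote is $D^2$, which is never negative. Lemma 4.1 needs only exchangeable forward weights and $\pm1$ responses. Gaussianity enters through the value of $\mu$.

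At fixed failure probability, Theorem 3.1(a) fixes all labels with $O(k^2\log(en/k))$ hidden neurons. We do not claim that this order is optimal.

## A. Appendix

Section A.1 proves Theorem 3.1(a), and Section A.2 proves Theorem 3.1(b). Sections A.3 and A.4 prove the supplementary statements, which the theorem does not need.

### A.1. All Labels Are Fixed Points

*Proof of Lemma 4.1.* The coordinate permutations that preserve $\{i,j\}$ act transitively on $\mathcal T$ and preserve the law of $w$. Apply such a permutation to both $w$ and $T$. If it fixes $i$ and $j$, then $Y_T$ and $D$ are unchanged. If it swaps them, both change sign. The law of $DY_T$ is therefore the same for all $T\in\mathcal T$.

We may thus replace $S$ by a uniformly random $T\in\mathcal T$, independent of $w$. Given $w$, the sign $Y=Y_T$ has mean $D$, by the definition of $D$. This gives both moments, and

$$
\mathbb E[e^{-DY}\mid w]=\cosh D-D\sinh D\le1-D^2/2 .
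$$

The inequality holds because $\cosh x-x\sinh x$ is even, equals $1$ at $0$, and has derivative $-x\cosh x\le-x$ for $x\ge0$. ∎

*Proof of identity (2).* If $u\notin T$, then $\mathbb E[w_u\operatorname{sgn}w(T)]=0$. If $u\in T$, symmetry gives

$$
\mathbb E[w_u\operatorname{sgn}w(T)]=\frac{\mathbb E|w(T)|}{k}=\sqrt{\frac2{\pi k}} .
$$

So $\mathbb E[GY_T]=1/\sqrt{\pi k}$ for every $T\in\mathcal T$, and hence $\mathbb E[GD]=1/\sqrt{\pi k}$. Expanding the square gives (2). ∎

*Proof of Theorem 3.1(a).* By (1), Markov's inequality and $\mu\ge1/(\pi k)$,

$$
p_m\le(\mathbb Ee^{-X})^m\le(1-\mu/2)^m\le e^{-m/(2\pi k)} .
$$

A label is fixed if none of its $k(n-k)$ comparisons fails. For an integer $N\ge0$, the probability that some label is not fixed for some $m>N$ is therefore at most

$$
knC\sum_{m>N}e^{-m/(2\pi k)}\le2\pi k^2nC\,e^{-N/(2\pi k)} .
$$

This is at most $\delta$ at the stated threshold, and tends to zero as $N\to\infty$. ∎

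### A.2. The Critical Number Is Asymptotically Linear in $k$

We use two classical facts.

- **Sheppard's formula** (Sheppard, 1899). Jointly Gaussian standard normal variables $U,V$ with correlation $r$ satisfy $\mathbb E[\operatorname{sgn}U\operatorname{sgn}V]=\frac2\pi\arcsin r$.
- **Lindeberg's theorem** (Billingsley, 1995, Theorem 27.2). Suppose each row of a triangular array consists of independent centered variables $Z_a$. If $\sum_a\mathbb EZ_a^2\to v>0$ and $\sum_a\mathbb E[Z_a^2;\,|Z_a|>\eta]\to0$ for every $\eta>0$, then $\sum_aZ_a$ converges in law to $\mathcal N(0,v)$.

All limits are along an arbitrary sequence with $k\to\infty$ and $k/n\to0$.

*Proof of the limit in Lemma 4.2.* A uniform $T\in\mathcal T$ is $R\cup\{i\}$ or $R\cup\{j\}$ with equal probability, where $R$ is a uniform $(k-1)$-subset of the other $n-2$ coordinates. Put $J=|R\cap S|$. The correlation of $w(S)$ and $w(T)$ is $|S\cap T|/k$, and $\mu=\mathbb EX=\mathbb E[Y_SY_T]$. Sheppard's formula gives

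$$
\pi k\mu=\mathbb E\Big[k\arcsin\frac{J+1}k-k\arcsin\frac Jk\Big].
$$

Fix $0<\eta<1$. The bracket is at most $(1-\eta^2)^{-1/2}$ when $J+1\le\eta k$, and is always at most $\pi k/2$. Since $J$ is hypergeometric,

$$
\operatorname{Var}J\le\mathbb EJ=\frac{(k-1)^2}{n-2}=o(k).
$$

Chebyshev's inequality gives $\mathbb P[J+1>\eta k]=o(1/k)$. Hence $\limsup\pi k\mu\le(1-\eta^2)^{-1/2}$. Let $\eta\to0$ and recall that $\pi k\mu\ge1$. ∎

*Proof of Theorem 3.1(b).* Suppose $m/k\to t\in(0,\infty)$. The sum in (1) has mean $m\mu\to t/\pi$ and variance $m(\mu-\mu^2)\to t/\pi$.

By Lemma 4.2, $\mathbb E|\pi kD^2-G^2|\to0$, so the variables $kX^2=kD^2$ are uniformly integrable. For every $\eta>0$, therefore,

$$
m\,\mathbb E[X^2;\,|X|>\eta]=\frac mk\,\mathbb E[kX^2;\,kX^2>k\eta^2]\longrightarrow0 .
$$

Since $\mu\to0$, the same holds for $X-\mu$. Lindeberg's theorem gives

$$
p_m\longrightarrow\Phi\big(-\sqrt{t/\pi}\big). \tag{3}
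$$

This limit is strictly decreasing in $t$ and equals $\delta$ at $t=c$.

Taking $m=\lfloor tk\rfloor$ with $0<t<c$ shows that $\liminf N_H^{crit}/k\ge c$. By part (a), $N_H^{crit}/k\le2\pi\log(1/\delta)$. If $t$ is any subsequential limit of this bounded ratio, then (3) with $m=N_H^{crit}$ gives $\Phi(-\sqrt{t/\pi})\ge\delta$. Thus $t\le c$. ∎

### A.3. Other Measures of Recovery Error

*Proof of Proposition 3.2.* The output $\widehat S$ is determined by $h^S$, so it takes at most $2^m$ values. Each value has at most $2^k$ subsets of size $t$. A given set of size $t$ lies in a fraction $\prod_{s=0}^{t-1}\frac{k-s}{n-s}\le(k/n)^t$ of the labels. A union bound finishes the proof. ∎

*Proof of Corollary 3.3.* Let $r=|S\setminus\widehat S|=|\widehat S\setminus S|$. Each of the $r^2$ pairs in $(S\setminus\widehat S)\times(\widehat S\setminus S)$ is a failed comparison. Thus $\mathbb Er^2\le k(n-k)p_m\le n^2p_m/4$, and

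$$
\mathbb E[2r/n]\le\sqrt{p_m}\le e^{-m/(4\pi k)}\le\delta .\qquad∎
$$

### A.4. Noise Rescales the Constant

*Proof of Corollary 6.1.* The vote becomes $D(\xi Y_S+\zeta)$, where $\xi$ is an independent sign of mean $\rho=1-2q$ and $\zeta\sim\mathcal N(0,\epsilon^2)$. Since $\zeta$ is symmetric, this has the law of $X(\xi+\zeta)$. By Lemma 4.1, it also has the law of $D(\xi Y+\zeta)$.

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{sV}\le e^{s\mathbb EV+s^2/2}$ for $V\in[-1,1]$ and real $s$. Given $w$, the sign $\xi Y$ has mean $\rho D$. With $\lambda=\rho/(1+\epsilon^2)$ we obtain

$$
\mathbb E\big[e^{-\lambda D(\xi Y+\zeta)}\mid w\big]\le e^{-\lambda\rho D^2+\lambda^2(1+\epsilon^2)D^2/2}=e^{-\gamma D^2/2}\le1-\gamma D^2/4,
$$

where the last step uses $\gamma D^2\le1$. The error bound follows as in A.1.

The noisy vote has mean $\rho\mu$ and second moment $(1+\epsilon^2)\mu$. The variables $kX^2(\xi+\zeta)^2$ are uniformly integrable, because the last factor is independent of $X$ and has a fixed integrable law. The proof in A.2 therefore applies, with $\Phi(-\sqrt{\gamma t/\pi})$ as the limit in (3). ∎
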